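\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\bv}{\mathbf v}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}

\title{How Many Archetypes Does a Gaussian Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein archetypal analysis describes a probability measure on $\R^d$ by a polytope with $k$ vertices, the archetypes, whose uniform measure is nearest to it in the 2-Wasserstein metric. We ask how many archetypes are needed when $d$ is large.

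For the standard Gaussian, we prove that the optimal squared error is comparable to $1+d/\log^3(ek/d)$, with absolute constants, for all $d\geq1$ and $k\geq d+1$. Thus linearly many archetypes reduce the error to any fixed fraction of the variance, while a bounded error is first reached at $k=\exp(\Theta(d^{1/3}))$. The lower bound with the cube of the logarithm extends to all well-conditioned log-concave data. The upper bound rests on the sensitivity of the facets of a Gaussian polytope to noise.
\end{abstract}
\maketitle

\section{Introduction}

Given a probability measure $\mu$ on $\R^d$ with finite second moment, \emph{Wasserstein archetypal analysis} (WAA), introduced by Craig, Osting, Wang and Xu \cite{COWX}, fits $\mu$ by the uniform measure $\lambda_\Omega=1_\Omega/|\Omega|$ on a convex polytope $\Omega$. Its optimal error is
\begin{equation}\tag{WAA}
\cE_k(\mu)=\inf_{\Omega\in S_k}W_2^2(\mu,\lambda_\Omega),\qquad k\geq d+1,
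\end{equation}
where $S_k$ is the set of convex polytopes with nonempty interior and at most $k$ vertices. The vertices are called \emph{archetypes}. The same problem over all convex sets goes back to Cuesta-Albertos, Matr\'an and Rodr\'iguez-Rodr\'iguez \cite{CMR}.

The results of \cite{COWX} concern existence, consistency and computation for fixed $k$. The experiments there, including the normal distribution and the disk, are planar, and the one high-dimensional dataset is first projected to the plane. It is therefore natural to ask what the method can achieve without such a projection. Approximating a round body by a polytope often takes exponentially many vertices. Does WAA have the same defect, and at what value of $k$ do further archetypes stop helping?

\subsection{Main results}

Let $\gamma_d$ be the standard Gaussian measure on $\R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\leq A\leq CB$. Our first result answers both questions for Gaussian data.

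\begin{theorem}[Optimal error for the Gaussian]\label{t:main}
For all $d\geq1$ and $k\geq d+1$,
\[
\cE_k(\gamma_d)\asymp 1+\frac{d}{\log^3(ek/d)}.
\]
\end{theorem}

The total variance of $\gamma_d$ is $d$. For $C/d\leq\e\leq c$, the least $k$ that reduces the error to $\e d$ is therefore
\[
k=d\exp\big(\Theta(\e^{-1/3})\big),
\]
which is linear in the dimension. The error curve has its elbow at $k=\exp(\Theta(d^{1/3}))$. Beyond that point, additional archetypes gain at most a constant factor.

The slow decay in $k$ is not special to the Gaussian. For $\beta\geq1$, consider probability measures satisfying
\begin{equation}\label{hyp}
d\mu=e^{-V}dx,\qquad V\in C^2(\R^d),\qquad D^2V\succeq\Id,\qquad \int|\nabla V|^2d\mu\leq\beta d.
\end{equation}
The last condition holds whenever $D^2V\preceq\beta\,\Id$.

\begin{theorem}[Lower bound for log-concave data]\label{t:lower}
For every $\beta\geq1$ there is $c_\beta>0$ such that, if $\mu$ satisfies \eqref{hyp}, $k\geq d+1$ and $\log(ek/d)\leq c_\beta d$, then
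\[
\cE_k(\mu)\geq \frac{c_\beta\, d}{\log^3(ek/d)}.
\]
\end{theorem}

To prove Theorem \ref{t:lower}, we show that a convex body $K$ cannot fit $\mu$ well if a uniform point of $K$ can be pushed up the potential $V$ without leaving $K$; see Lemma \ref{l:push}. In a polytope with few vertices, such a push is obtained by merging barycentric coordinates in pairs. A radial push gives the constant term in Theorem \ref{t:main}, for every convex body.

For the upper bound, we take free sums of Gaussian polytopes with about $e^L$ vertices in dimension $m=L^3$. The direction of a random point of such a polytope has relative entropy $O(m/L^2)$ with respect to the uniform law. Talagrand's inequality alone would then give an error $O(m/L^2)$. We gain the third power of $L$ by showing that this entropy decays under noise on the time scale $1/L$, so that the mass has little time to move; see Proposition \ref{p:entropy}.

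The closest earlier results concern other measures of error. Sharpening work of Klartag and Kozma \cite{KK}, Kur and Pathak \cite[Theorem 4]{KP} show that the isotropic constant of a symmetric Gaussian polytope is $1+O(\log^{-2}(k/d))$ times that of the ball. In the range of $k$ that they treat, this and Talagrand's inequality give $\cE_k(\gamma_d)\leq Cd/\log^2(k/d)+C\log d$. Theorem \ref{t:main} improves the exponent to $3$ and shows that no polytope does better. Gorodzha, Hoehner and Kur \cite{GHK}, answering a question of De, Nadimpalli and Servedio \cite{DNS}, prove that $\exp(\Theta(\sqrt d))$ vertices are necessary and sufficient to approximate the ball to a fixed relative error in volume. Theorem \ref{t:main} shows that transport has a different threshold. We know of no earlier lower bound for the Wasserstein problem in high dimensions.

Several ingredients come from elsewhere. The volume-weighted law of a facet of a random polytope is used by Fleury \cite{Fle} and in \cite{KP,GHK}. The lower bounds of \cite{GHK} also use barycentric coordinates on simplices, there to bound an interpolation error. Estimating fluctuations through the overlap of two noisy copies of an optimizer is the method of superconcentration and chaos developed by Chatterjee \cite{Cha}. The passage from entropy to transport along a diffusion is due to Otto and Villani \cite{OV}.

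Theorem \ref{t:main} also applies to other Gaussians and to the ball.

\begin{corollary}[Other covariances and the ball]\label{c:other}
Let $k\geq d+1$.
\begin{enumerate}[(i)]
\item For every positive definite $\Sigma$, we have $\cE_k(\mathcal N(0,\Sigma))\leq C\big(d^{-1}+\log^{-3}(ek/d)\big)\operatorname{tr}\Sigma$.
\item If $B$ is the unit ball and $\log(ek/d)\leq c\,d^{1/3}$, then $\cE_k(\lambda_B)\asymp\log^{-3}(ek/d)$.
\end{enumerate}
\end{corollary}

Section \ref{s:prelim} collects standard tools. The lower bounds are proved in Section \ref{s:lower} and the upper bounds in Section \ref{s:upper}. Section \ref{s:disc} lists some open questions.

\section{Preliminaries}\label{s:prelim}

We write $\|X\|_p=(\E|X|^p)^{1/p}$ for a random vector $X$, and $M_2(\nu)=\int|x|^2d\nu$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For $x>0$ and $y\geq0$, we have $\bar\Phi(x)\leq\phi(x)/x$ and $\bar\Phi(x+y)\leq e^{-xy}\bar\Phi(x)$.

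If $a_1,\dots,a_n$ are independent standard exponential variables with sum $A$, then $b=a/A$ is uniform on the standard simplex and independent of $A$. Hence $\|b_i\|_p\leq C_p/n$, and
\begin{equation}\label{dirichlet}
\E f(b)=\frac{\E f(a)}{n(n+1)}\qquad\text{if $f\geq0$ is homogeneous of degree two.}
\end{equation}

If $K\subset\R^d$ is a convex body with the origin in its interior, let $\|\cdot\|_K$ be its gauge, and let $\nu_K$ be the probability measure with density $e^{-\|x\|_K}/(d!\,|K|)$. This is the law of $TY$, where $Y\sim\lambda_K$ and $T$ is an independent Gamma variable of shape $d+1$. Coupling $TY$ with $(d+1)Y$ gives
\begin{equation}\label{gauge}
W_2^2(\nu_K,\lambda_{(d+1)K})\leq(d+1)\E|Y|^2=\frac{M_2(\nu_K)}{d+2}.
\end{equation}

Next, let $H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ and $I(\nu|\mu)=\int|\nabla\log\frac{d\nu}{d\mu}|^2d\nu$ be the relative entropy and relative Fisher information. The variational formula for entropy gives
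\begin{equation}\label{DV}
\int f\,d\nu\leq H(\nu|\mu)+\log\int e^f d\mu,
\qquad
\nu(B)\log\frac1{\mu(B)}\leq H(\nu|\mu)+\log2 .
\end{equation}
Let $\gamma$ be a standard Gaussian measure. The \emph{Ornstein--Uhlenbeck evolution} of $X\sim\nu$ is $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, where $Z\sim\gamma$ is independent of $X$. The inequalities of Talagrand and Gross state that $W_2^2(\nu,\gamma)\leq2H(\nu|\gamma)\leq I(\nu|\gamma)$. If $H(\nu|\gamma)<\infty$ and $\nu_t$ is the law of $X_t$, then
\begin{equation}\label{OU}
H(\nu|\gamma)=\int_0^\infty I(\nu_t|\gamma)\,dt,
\qquad
W_2(\nu,\nu_t)\leq\int_0^t\sqrt{I(\nu_r|\gamma)}\,dr\leq\sqrt{tH(\nu|\gamma)} .
\end{equation}
See \cite{Tal,OV} and \cite[Chapters 5 and 9]{BGL}.

Now suppose that $\mu$ satisfies \eqref{hyp}, and write $\mu*\mathcal N(0,s\Id)=e^{-V_s}dx$. We have $D^2V_s(y)=s^{-1}\Id-s^{-2}\operatorname{Cov}(G\mid G+\sqrt sZ=y)$ for independent $G\sim\mu$ and $Z\sim\gamma_d$. The Brascamp--Lieb inequality \cite{BL} therefore gives
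\begin{equation}\label{hess}
(1+s)^{-1}\Id\preceq D^2V_s\preceq s^{-1}\Id .
\end{equation}
If $\mu$ is centered, the same inequality applied to exponential tilts gives $\E e^{\la\alpha,G\ra}\leq e^{|\alpha|^2/2}$. Together with $d=\E\la G,\nabla V(G)\ra\leq\sqrt{\beta dM_2(\mu)}$, this yields
\begin{equation}\label{subg}
d/\beta\leq M_2(\mu)\leq d,\qquad \E e^{\la w,G\ra^2/4}\leq\sqrt2\quad\text{for }|w|\leq1 .
\end{equation}

The last tool says that measures that are close in $W_2$ have close scores after smoothing.

\begin{lemma}\label{l:score}
Let $\mu$ satisfy \eqref{hyp}, let $\nu$ be compactly supported, and put $\delta=W_2(\mu,\nu)$. For every $t>0$ there is $s\in[t,2t]$ with the following property. If $Y$ has the density $p$ of $\nu*\mathcal N(0,s\Id)$ and $\psi=-\nabla\log p$, then
\[
\|\psi(Y)-\nabla V_s(Y)\|_2\leq\delta/t,\qquad \|\psi(Y)\|_2\leq\sqrt{\beta d}+2\delta/t .
\]
\end{lemma}

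\begin{proof}
Let $\nu^s,\mu^s$ be the convolutions with $\mathcal N(0,s\Id)$. Joint convexity of $H$, applied to an optimal coupling, gives $H(\nu^t|\mu^t)\leq\delta^2/(2t)$. The relative de Bruijn identity \cite{Ver} states that $\frac{d}{ds}H(\nu^s|\mu^s)=-\frac12I(\nu^s|\mu^s)$. Hence $I(\nu^s|\mu^s)\leq\delta^2/t^2$ for some $s\in[t,2t]$, which is the first bound.

Fisher information decreases under convolution, so $\int|\nabla V_s|^2d\mu^s\leq\beta d$. Since $\nabla V_s$ is $(1/t)$-Lipschitz and $W_2(\nu^s,\mu^s)\leq\delta$, we get $\|\nabla V_s(Y)\|_2\leq\sqrt{\beta d}+\delta/t$. The second bound follows.
\end{proof}

\section{Lower bounds}\label{s:lower}

Both terms of the lower bound come from the following lemma.

\begin{lemma}\label{l:push}
Let $\mu$ satisfy \eqref{hyp}, let $K$ be a convex body, and put $\delta=W_2(\mu,\lambda_K)$. Let $X\sim\lambda_K$, let $\zeta$ be a random vector with $X+\zeta\in K$ almost surely, and let $Z\sim\gamma_d$ be independent of $(X,\zeta)$. If $\theta\in(0,4]$ and
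\begin{equation}\label{push}
\E\la\nabla V_s(X+\sqrt sZ),\zeta\ra\geq\theta d\qquad\text{for all }s\in(0,1],
\end{equation}
then $\theta^2d\leq16\beta\,(16\delta^2+\delta\|\zeta\|_2)$.
\end{lemma}

\begin{proof}
Put $t=\theta/(8\beta)\leq1/2$. Take $s,p,\psi$ from Lemma \ref{l:score} with $\nu=\lambda_K$, and set $Y=X+\sqrt sZ$. Let $g_s$ be the density of $\mathcal N(0,s\Id)$, and let $\mathbf n$ be the outer unit normal of $K$. By the divergence theorem,
\[
p(y)\psi(y)=\frac1{|K|}\int_{\partial K}g_s(y-x)\,\mathbf n(x)\,dS(x).
\]
Convexity gives $\la\mathbf n(x),x'\ra\leq\la\mathbf n(x),x\ra$ for all $x'\in K$. Therefore
\[
\E\la\psi(Y),X+\zeta\ra\leq\int\max_{x'\in K}\la p(y)\psi(y),x'\ra\,dy\leq\frac1{|K|}\int_{\partial K}\la\mathbf n(x),x\ra\,dS(x)=d .
\]
On the other hand, $\E\la\psi(Y),Y\ra=d$ and $\E[Z\mid Y]=\sqrt s\,\psi(Y)$, so $\E\la\psi(Y),X\ra=d-s\|\psi(Y)\|_2^2$. Subtracting gives $\E\la\psi(Y),\zeta\ra\leq s\|\psi(Y)\|_2^2$. By \eqref{push} and Lemma \ref{l:score},
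\[
\theta d\leq2t\Big(\sqrt{\beta d}+\frac{2\delta}t\Big)^2+\frac{\delta\|\zeta\|_2}t\leq4\beta td+\frac{16\delta^2+\delta\|\zeta\|_2}{t}.
\]
Since $4\beta t=\theta/2$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Put $L=\log(ek/d)\geq1$ and $n=d+1$, and assume $L\leq d/(512\beta^2)$. After a translation, $\mu$ is centered. Fix $\Omega\in S_k$, let $(X,G)$ be an optimal coupling of $\lambda_\Omega$ and $\mu$, and put $\delta=\|X-G\|_2$. We may assume $\delta\leq\frac12\sqrt{d/\beta}$, since otherwise the bound holds. By \eqref{subg},
\begin{equation}\label{corr}
\|X\|_2\leq\tfrac32\sqrt d,\qquad \E\la X,G\ra\geq M_2(\mu)-\delta\sqrt{M_2(\mu)}\geq\frac d{2\beta}.
\end{equation}

Triangulate $\Omega$ without adding vertices. Let $v_1,\dots,v_n$ be the vertices of the simplex containing $X$, listed in uniformly random order. Then $X=\sum_ib_iv_i$, where $b$ is uniform on the standard simplex and independent of $(v_1,\dots,v_n)$.

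\emph{Step 1: the vertices are far from the origin.} For a vertex $v$ of $\Omega$, put $g_v=\la v/|v|,G\ra$, with $g_0=0$. The $v_i$ are distinct, so Jensen's inequality and \eqref{subg} give
\[
\exp\Big(\frac1{4n}\E\sum_{i=1}^ng_{v_i}^2\Big)\leq\frac1n\sum_v\E e^{g_v^2/4}\leq\frac{\sqrt2\,k}n .
\]
Thus $\E\sum_ig_{v_i}^2\leq8dL$. Since $\la X,G\ra=\sum_ib_i|v_i|g_{v_i}$, the Cauchy--Schwarz inequality, \eqref{dirichlet} and \eqref{corr} give
\begin{equation}\label{far}
\frac{d^2}{4\beta^2}\leq\frac{2\,\E|v_1|^2}{n+1}\cdot8dL,
\qquad\text{that is,}\qquad
\frac{\E|v_1|^2}{2(n+1)}\geq\frac d{128\beta^2L}.
\end{equation}

\emph{Step 2: the push.} For $1\leq j\leq\lfloor n/2\rfloor$, put
\[
w_j=v_{2j-1}-v_{2j},\quad \e_j=\operatorname{sign}(b_{2j-1}-b_{2j}),\quad \alpha_j=\tfrac12|b_{2j-1}-b_{2j}|,\quad r_j=\min(b_{2j-1},b_{2j}),
\]
and define $\zeta=\sum_j\e_jr_jw_j$. Adding $\zeta$ to $X$ transfers the smaller barycentric coordinate of each pair to the larger one. Hence $X+\zeta\in\Omega$.

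Condition on $v_1,\dots,v_n$ and on the unordered pairs $\{b_{2j-1},b_{2j}\}$. Then the $\e_j$ are independent uniform signs, and $X=x_0+\sum_j\e_j\alpha_jw_j$ with $x_0$ fixed. For $s\leq1$ and every $y$, \eqref{hess} gives
\[
\tfrac12\la\nabla V_s(y+\alpha_jw_j)-\nabla V_s(y-\alpha_jw_j),w_j\ra\geq\tfrac12\alpha_j|w_j|^2 .
\]
Averaging over the signs, we obtain
\[
\E\la\nabla V_s(X+\sqrt sZ),\zeta\ra\geq\tfrac12\E\sum_jr_j\alpha_j|w_j|^2=\tfrac12\E\la X,\zeta\ra,
\qquad
\|\zeta\|_2^2=\E\sum_jr_j^2|w_j|^2 .
\]
The minimum and the absolute difference of two independent standard exponentials are independent exponentials with means $1/2$ and $1$. So \eqref{dirichlet} gives $\E r_j^2=2\,\E r_j\alpha_j=1/(2n(n+1))$, and $\E\la X,\zeta\ra=\frac12\|\zeta\|_2^2$. Therefore \eqref{push} holds with $\theta=\|\zeta\|_2^2/(4d)$. Also $\|\zeta\|_2\leq2\|X\|_2\leq3\sqrt d$, so $\theta\leq4$.

\emph{Step 3: conclusion.} Let $\bar v=\frac1n\sum_iv_i$. This is a conditional expectation of $X$, so $\E|\bar v|^2\leq9d/4$. Because the order is random, $\E|w_j|^2=\frac{2n}{n-1}(\E|v_1|^2-\E|\bar v|^2)$. Using $\lfloor n/2\rfloor\geq(n-1)/2$ and \eqref{far},
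\[
4\theta d=\|\zeta\|_2^2\geq\frac{\E|v_1|^2-\E|\bar v|^2}{2(n+1)}\geq\frac d{128\beta^2L}-2\geq\frac d{256\beta^2L}.
\]
Lemma \ref{l:push} gives $\theta^2d\leq16\beta(16\delta^2+2\delta\sqrt{\theta d})$. As $\theta\leq4$, this implies
\[
\delta^2\geq c\beta^{-2}\theta^3d\geq c\beta^{-8}d/L^3. \qedhere
\]
\end{proof}

\begin{remark}[Location of the archetypes]
By \eqref{far}, a polytope with $W_2^2(\gamma_d,\lambda_\Omega)\leq d/4$ has vertices at distance at least $cd/\sqrt{L}$ from the origin, while the data lie at distance about $\sqrt d$. In \cite[Section 6.1]{COWX}, the computed archetypes lie outside the disk. In high dimensions, a good fit with $\log k=o(d)$ requires archetypes far outside the bulk of the data.
\end{remark}

\begin{proposition}\label{p:floor}
For every $d\geq1$ and every convex body $K\subset\R^d$, we have $W_2(\gamma_d,\lambda_K)\geq c$.
\end{proposition}

\begin{proof}
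Let $(X,G)$ be an optimal coupling of $\lambda_K$ and $\gamma_d$, and put $\delta=\|X-G\|_2$. Let $R=|G|$, let $\tilde R$ be an independent copy of $R$, and define $\eta=(\tilde R-R)_+G/|G|$. Then $\|\eta\|_2^2=\operatorname{Var}R\leq1$. Moreover,
\[
\E\la G,\eta\ra=\E R(\tilde R-R)_+\geq c_0\sqrt d
\]
for an absolute $c_0\in(0,1]$. Indeed, the expectation is positive for each $d$, and $R-\sqrt d$ converges in law to $\mathcal N(0,1/2)$, so Fatou's lemma applies.

Let $\Pi_K$ be the nearest point projection onto $K$, and put $\zeta=\Pi_K(G+\eta)-X$. The vector $G+\eta$ has a uniform direction and the independent length $\max(R,\tilde R)$, so its law is at most $2\gamma_d$. Hence $\E\operatorname{dist}^2(G+\eta,K)\leq2\delta^2$, and $\|\zeta-\eta\|_2\leq3\delta$.

We may assume $\delta\leq c_0/10$. Then $\|\zeta\|_2\leq2$ and
\[
\E\la X,\zeta\ra\geq c_0\sqrt d-3\delta\sqrt d-2\delta\geq c_0\sqrt d/2 .
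\]
For $\mu=\gamma_d$ we have $\beta=1$ and $\nabla V_s(y)=y/(1+s)$. So \eqref{push} holds with $\theta=c_0/(4\sqrt d)$, and Lemma \ref{l:push} gives $c_0^2/16\leq16(16\delta^2+2\delta)$.
\end{proof}

\section{Upper bounds}\label{s:upper}

The polytopes in Theorem \ref{t:main} are assembled from the following blocks.

\begin{proposition}\label{p:block}
For every $m\geq1$ there is an origin-symmetric polytope $Q\subset\R^m$, with nonempty interior and at most $C\exp(m^{1/3})$ vertices, such that $W_2(\nu_Q,\gamma_m)\leq C$.
\end{proposition}

For bounded $m$ the cross-polytope suffices. Until the proposition is proved, we assume that $m$ exceeds a large absolute constant, and we put
\[
L=m^{1/3},\qquad N=\lceil e^L\rceil .
\]

\subsection{A random polytope seen from a random point}

Let $\Gamma$ be the standard Gaussian measure on the tuples $\bv=(v_1,\dots,v_N)\in(\R^m)^N$, and let $Q=\operatorname{conv}\{\pm v_1,\dots,\pm v_N\}$. Let $(\bv,X)$ have density proportional to $e^{-\|x\|_Q}$ with respect to $\Gamma\otimes dx$. Thus $Q$ is a Gaussian polytope weighted by its volume, and the law of $X$ given $\bv$ is $\nu_Q$. By rotation invariance, $\Theta=X/|X|$ is uniform on the sphere.

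Almost surely $Q$ is simplicial, and the ray through $X$ meets the relative interior of one facet
\[
\operatorname{conv}\{\e_iv_i:i\in\sigma\}\subset\{x:\la u,x\ra=\tau\},
\]
where $|\sigma|=m$, $\e_i=\pm1$, $|u|=1$ and $\tau>0$. Write $X=\sum_{i\in\sigma}a_i\e_iv_i$, and put $a_i=0$ and $\e_i=1$ for $i\notin\sigma$. Define
\[
A=\sum_ia_i=\|X\|_Q,\qquad b_i=a_i/A,\qquad \xi_i=mb_i/\tau .
\]

\begin{lemma}\label{l:facet}
There are numbers $\tau_0,\kappa>0$, with $L\leq\tau_0^2\leq3L$ and $N\bar\Phi(\tau_0)\leq m$, such that
\begin{enumerate}[(i)]
\item $\E\sum_i\xi_i^{10}\leq CmL^{-5}$;
\item $\E\sum_{i\in\sigma}\big(\tau_0-|\la\Theta,v_i\ra|\big)_+^5\leq CmL^{-5/2}$;
\item $\big\|\kappa|X|-\sqrt m\big\|_2\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may condition on $\sigma=\{1,\dots,m\}$ and on all signs being positive, and regard $a$ and $b$ as vectors in $\R^m$. For $i\leq m$, write $v_i=\tau u+z_i$ with $z_i\in u^\perp$. Let $\Delta(z)$ be the $(m-1)$-dimensional volume of $\operatorname{conv}\{z_1,\dots,z_m\}$.

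The affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW} says that $dv_1\cdots dv_m$ is a constant multiple of $\Delta(z)\,dz\,d\tau\,du$. Also $dx=(m-1)!\,\tau\Delta(z)\,da$. The points $v_1,\dots,v_m$ span a facet exactly when $|\la u,v_j\ra|<\tau$ for all $j>m$. Integrating out these $v_j$, we find that $a$, $\tau$ and $(u,z)$ are independent, with the following laws:
\begin{itemize}
\item $a_1,\dots,a_m$ are independent standard exponentials;
\item $\tau$ has density proportional to $e^{-U(\tau)}:=\tau e^{-m\tau^2/2}(2\Phi(\tau)-1)^{N-m}$ on $(0,\infty)$;
\item given $u$, the tuple $z$ has density proportional to $\Delta(z)^2$ with respect to the standard Gaussian measure on $(u^\perp)^m$.
\end{itemize}

We first estimate $\tau$. Since $2\Phi-1$ is positive and concave on $(0,\infty)$, we have $U''\geq m$. Also
\[
-U'(\tau)=\frac{2(N-m)\phi(\tau)}{2\Phi(\tau)-1}+\frac1\tau-m\tau .
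\]
We have $2\Phi(\tau)-1\leq\tau$ and $2(N-m)\geq N$. So, for large $m$,
\begin{equation}\label{Uprime}
-\tau U'(\tau)\geq N\phi(\sqrt L)-mL\geq20\qquad\text{for }0<\tau\leq\sqrt L,
\end{equation}
while $U'(\sqrt{3L})>0$. The minimizer $\tau_0$ of $U$ therefore satisfies $L\leq\tau_0^2\leq3L$. The equation $U'(\tau_0)=0$ gives $N\phi(\tau_0)\leq m\tau_0$, and hence $N\bar\Phi(\tau_0)\leq m$.

For integers $j\geq1$, integration by parts gives
\[
m\,\E(\tau-\tau_0)^{2j}\leq\E\, U'(\tau)(\tau-\tau_0)^{2j-1}=(2j-1)\,\E(\tau-\tau_0)^{2j-2}.
\]
By \eqref{Uprime}, the function $\tau^{-20}e^{-U(\tau)}$ is nondecreasing on $(0,\sqrt L]$. Conditionally on this interval, $\tau$ thus dominates stochastically the law with density proportional to $\tau^{20}$. These two facts give
\begin{equation}\label{tau}
\|\tau-\tau_0\|_{10}\leq Cm^{-1/2},\qquad \|1/\tau\|_{10}\leq CL^{-1/2}.
\end{equation}
Part (i) follows, since $b$ is independent of $\tau$ and $\|mb_i\|_{10}\leq C$.

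Next, put $z(\alpha)=\sum_i\alpha_iz_i$ for $\alpha\in\R^m$. We claim that, for fixed $\alpha,\alpha'$,
\begin{equation}\label{gram}
\big\|\la z(\alpha),z(\alpha')\ra-m\la\alpha,\alpha'\ra\big\|_5\leq C\sqrt m\,|\alpha||\alpha'| .
\end{equation}
By polarization and scaling, it suffices to treat a unit vector $\alpha=\alpha'$. Choose an orthonormal basis $f_0,\dots,f_{m-1}$ with $f_0=(1,\dots,1)/\sqrt m$ and $\alpha\in\operatorname{span}(f_0,f_1)$. Under the Gaussian measure, the $z(f_j)$ are independent standard Gaussian vectors in $u^\perp$, and $|z(\alpha)|^2$ has the law $\chi^2_{m-1}$. The volume $\Delta(z)$ is a constant multiple of $|\det(z(f_1),\dots,z(f_{m-1}))|$. Integrating out $z(f_2),\dots,z(f_{m-1})$ shows that $(z(f_0),z(f_1))$ has density $|z(f_1)|^2/(m-1)$ with respect to the Gaussian measure. This density has $L^2$ norm at most $2$. So \eqref{gram} follows from the Cauchy--Schwarz inequality and the moments of $\chi^2_{m-1}$.

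Put $y=z(b)$, so that $X=A(\tau u+y)$. For $i\leq m$,
\[
\la\Theta,v_i\ra=\frac{\tau^2+\la y,z_i\ra}{\sqrt{\tau^2+|y|^2}}\geq\tau-\frac{|y|^2/2+|\la y,z_i\ra|}\tau .
\]
Applying \eqref{gram} conditionally on $b$, we see that $|y|^2$ and $\la y,z_i\ra$ have $L^5$ norm at most $C$. They are independent of $\tau$, so \eqref{tau} gives (ii).

Finally, $|X|$ is the length of the planar vector $(\tau A,|z(a)|)$. By \eqref{tau} and $\operatorname{Var}A=m$, we have $\|\tau A-\tau_0m\|_2\leq C\sqrt{Lm}$. By \eqref{gram} and $\||a|^2-2m\|_2\leq C\sqrt m$, we have $\||z(a)|^2-2m^2\|_2\leq Cm^{3/2}$, so $\||z(a)|-\sqrt2\,m\|_2\leq C\sqrt m$. Hence (iii) holds with $\kappa=(m(\tau_0^2+2))^{-1/2}$.
\end{proof}

\subsection{Decay of entropy under noise}

By Lemma \ref{l:facet}(iii), the length of $\kappa X$ is already correct up to a bounded error, and it remains to treat the direction. Let $G=R\Theta$, where $R$ is independent of $(\bv,X)$ and distributed as the length of a standard Gaussian vector in $\R^m$. Then $G\sim\gamma_m$. In polar coordinates, we see that $(\bv,G)$ has density
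\[
F(\bv,g)=\mathrm{const}\cdot\big(|g|/\|g\|_Q\big)^m
\]
with respect to $\Gamma\otimes\gamma_m$. The variables $\sigma,\e_i,u,\tau,\xi_i$ are functions of $(\bv,G)$.

Let $\bv_t$ and $G_s$ be the Ornstein--Uhlenbeck evolutions of $\bv$ and $G$, with independent noises. Let $F_{t,s}$ be the density of $(\bv_t,G_s)$ with respect to $\Gamma\otimes\gamma_m$, and define
\[
\cH(s)=H\big(\operatorname{law}(\bv,G_s)\,\big|\,\Gamma\otimes\gamma_m\big).
\]

\begin{proposition}\label{p:entropy}
For $0\leq s\leq1$, we have $\cH(s)\leq CL(1+Ls)^{-3}+C$.
\end{proposition}

For fixed $t,s$, let $(\bv',G')$ be a conditionally independent copy of $(\bv,G)$ given $(\bv_t,G_s)$. We mark functions of this copy with primes. The \emph{overlap} of the two facets is
\[
q(t,s)=\frac1m\,\E|\sigma\cap\sigma'|\in[0,1].
\]
We bound the entropy by the overlap, then the overlap by the entropy, and iterate.

\begin{lemma}\label{l:chaos}
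For $s\geq0$, we have $\displaystyle\cH(s)\leq\frac{Cm}L\int_0^\infty e^{-2t}q(t,s)^{4/5}\,dt$.
\end{lemma}

\begin{proof}
Near almost every $(\bv,g)$, we have $\|g\|_Q=(1,\dots,1)D^{-1}g$, where $D$ is the matrix with columns $\e_iv_i$, $i\in\sigma$. Since $(1,\dots,1)D^{-1}=u^T/\tau$, differentiation gives
\[
\nabla_{v_i}\log F=\e_i\xi_iu,\qquad 1\leq i\leq N .
\]
For $g\neq0$, the function $F(\cdot,g)$ is locally Lipschitz on the set where $v_1,\dots,v_N$ span $\R^m$. As $N>m$, this set contains almost every line parallel to a coordinate axis. Moreover $\E\sum_i\xi_i^2<\infty$. So the formula describes the weak gradient, and the Fisher information in $\bv$ is finite.

The Ornstein--Uhlenbeck semigroup is reversible and satisfies $\nabla P_t=e^{-t}P_t\nabla$. Bayes' formula therefore gives
\[
\nabla_{v_i}\log F_{t,s}(\bv_t,G_s)=e^{-t}\,\E[\e_i\xi_iu\mid\bv_t,G_s].
\]
Since $G_s\sim\gamma_m$, the quantity $\cH(s)$ is the expectation of $H(\operatorname{law}(\bv\mid G_s)\,|\,\Gamma)$, which is finite by the inequality of Gross. Applying the identity in \eqref{OU} conditionally on $G_s$, we get
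\[
\cH(s)=\int_0^\infty e^{-2t}\sum_i\E\big|\E[\e_i\xi_iu\mid\bv_t,G_s]\big|^2dt\leq\int_0^\infty e^{-2t}\,\E\sum_i\xi_i\xi_i'\,dt .
\]
Only indices in $\sigma\cap\sigma'$ contribute to the last sum. By H\"older's inequality and Lemma \ref{l:facet}(i), its expectation is at most $(mq)^{4/5}(CmL^{-5})^{1/5}$.
\end{proof}

Put $\omega=(1+\cH(0))/m$. Lemma \ref{l:chaos} and $q\leq1$ already give $\omega\leq C/L\leq1$.

\begin{lemma}\label{l:overlap}
For $0\leq s\leq1$, $t>0$ and $\bar t=\min(t,1)$,
\[
q(t,s)\leq\frac C{(1+L\max(s,\bar t))^5}+\frac{C\omega^{4/5}}{1+L\bar t}.
\]
\end{lemma}

\begin{proof}
Let $\mathbb P$ be the joint law of $(\bv,G)$, $(\bv_t,G_s)$ and $(\bv',G')$. Let $\mathbb P_0$ be the law obtained by the same construction with $F$ replaced by $1$. Then
\begin{equation}\label{replica}
\frac{d\mathbb P}{d\mathbb P_0}=\frac{F(\bv,G)F(\bv',G')}{F_{t,s}(\bv_t,G_s)},
\qquad\text{so}\qquad H(\mathbb P|\mathbb P_0)\leq2\cH(0)\leq 2m\omega,
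\end{equation}
because $\E\log F_{t,s}(\bv_t,G_s)\geq0$. Under $\mathbb P_0$, and given $(G,G')$, the $N$ pairs $(\la\Theta,v_i\ra,\la\Theta',v_i'\ra)$ are independent. Each is a centered Gaussian pair with unit variances and correlation $\rho=e^{-2t}\la\Theta,\Theta'\ra$.

Fix $h\in[0,1]$. Put $B_h=\{|\rho|>1-h\}$ and $\ell=\tau_0(1-h/8)$, and let
\[
M=\#\{i\leq N:\ |\la\Theta,v_i\ra|\geq\ell\ \text{ and }\ |\la\Theta',v_i'\ra|\geq\ell\}.
\]
If $i$ is counted by $M$, then one of the four sums $\pm\la\Theta,v_i\ra\pm\la\Theta',v_i'\ra$ is at least $2\ell$. Outside $B_h$, each sum has conditional variance at most $4-2h$ under $\mathbb P_0$. There, $M$ is conditionally binomial with mean at most
\[
4N\bar\Phi\Big(\frac\ell{\sqrt{1-h/2}}\Big)\leq4N\bar\Phi\big(\tau_0(1+h/16)\big)\leq4me^{-Lh/16}.
\]
For $f=(1+Lh/32)M1_{B_h^c}$, it follows that $\log\int e^fd\mathbb P_0\leq4e\,me^{-Lh/32}$. By \eqref{DV} and \eqref{replica},
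\[
\E[M1_{B_h^c}]\leq\frac{2m\omega+4e\,me^{-Lh/32}}{1+Lh/32}.
\]
By Lemma \ref{l:facet}(ii), Markov's inequality and $|\sigma|=m$, the expected number of $i\in\sigma$ with $|\la\Theta,v_i\ra|<\ell$ is at most $Cm(1+Lh)^{-5}$. The same holds for $\sigma'$. Every other index in $\sigma\cap\sigma'$ is counted by $M$. Thus
\begin{equation}\label{qh}
q(t,s)\leq\frac C{(1+Lh)^5}+\frac{C\omega}{1+Lh}+\mathbb P(B_h).
\end{equation}

First take $h=\bar t/2$. Then $e^{-2t}\leq1-h$, so $B_h$ is empty and
\begin{equation}\label{qt}
q(t,s)\leq C(1+L\bar t)^{-5}+C\omega(1+L\bar t)^{-1}.
\end{equation}
This proves the lemma when $s\leq\bar t$.

If $s>\bar t$, we also take $h=s/16$. Under $\mathbb P_0$ we have $G'=e^{-2s}G+\sqrt{1-e^{-4s}}\,Z$, with $Z\sim\gamma_m$ independent of $G$, and $1-e^{-4s}\geq s/2$. Outside an event of $\mathbb P_0$-probability at most $e^{-cm}$, the component of $G'$ orthogonal to $G$ has squared length at least $sm/4$, and $|G'|^2\leq2m$. In that case $\la\Theta,\Theta'\ra^2\leq1-s/8$, so $|\rho|\leq1-h$. Hence $\mathbb P_0(B_h)\leq e^{-cm}$, and \eqref{DV} gives $\mathbb P(B_h)\leq C\omega$. By \eqref{qh},
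\[
q(t,s)\leq C(1+Ls)^{-5}+C\omega .
\]
The lemma follows by taking the smaller of this bound and \eqref{qt}, since
\[
\min\{\omega,(1+L\bar t)^{-5}\}\leq\omega^{4/5}(1+L\bar t)^{-1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:entropy}]
For $0\leq s\leq1$,
\[
\int_0^\infty\frac{e^{-2t}\,dt}{(1+L\max(s,\bar t))^4}\leq\frac C{L(1+Ls)^3},
\qquad
\int_0^\infty\frac{e^{-2t}\,dt}{(1+L\bar t)^{4/5}}\leq CL^{-4/5}.
\]
Since $m/L=L^2$, Lemmas \ref{l:chaos} and \ref{l:overlap} give
\begin{equation}\label{boot}
\cH(s)\leq CL(1+Ls)^{-3}+CL^{6/5}\omega^{16/25}.
\end{equation}
Taking $s=0$ and using $\omega\leq C/L$, we get $\cH(0)\leq CL$. Therefore $\omega\leq C/L^2$. With this improved bound, the last term of \eqref{boot} is at most $CL^{-2/25}\leq C$.
\end{proof}

\subsection{From entropy to transport}

We can now complete the construction.

\begin{proof}[Proof of Proposition \ref{p:block}]
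Let $\pi_s$ be the conditional law of $G_s$ given $\bv$. It is the Ornstein--Uhlenbeck evolution of $\pi_0$, and the chain rule for entropy gives $\E H(\pi_s|\gamma_m)\leq\cH(s)$. Put $s_j=2^{-j}$ and $J=\lceil\log_2L\rceil$. Apply the transport bound in \eqref{OU} on $[0,s_J]$ and on each interval $[s_j,s_{j-1}]$, and apply Talagrand's inequality at $s=1$. This gives
\[
\|W_2(\pi_0,\gamma_m)\|_2\leq\sqrt{s_J\cH(0)}+\sum_{j=1}^J\sqrt{s_j\cH(s_j)}+\sqrt{2\cH(1)} .
\]
By Proposition \ref{p:entropy}, the first and last terms are bounded, and the $j$th summand is at most $C2^j/L+C2^{-j/2}$. Hence $\|W_2(\pi_0,\gamma_m)\|_2\leq C$.

Given $\bv$, the pair $(\kappa X,G)$ is a coupling of $\nu_{\kappa Q}$ and $\pi_0$. By Lemma \ref{l:facet}(iii), we have $\|\kappa X-G\|_2=\|\kappa|X|-R\|_2\leq C$. Thus $\E W_2^2(\nu_{\kappa Q},\gamma_m)\leq C$, and some realization of $\kappa Q$ satisfies the required bound. It has at most $2N$ vertices.
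\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Proposition \ref{p:floor} gives $\cE_k(\gamma_d)\geq c$. Let $c_1$ be the constant of Theorem \ref{t:lower} for $\beta=1$. If $\log(ek/d)\leq c_1d$, that theorem gives the other term of the lower bound. Otherwise $d/\log^3(ek/d)\leq1/c_1$, and Proposition \ref{p:floor} suffices.

For the upper bound, let $C_1\geq1$ be the constant of Proposition \ref{p:block}. If $k<eC_1d$, it is enough to note that $\cE_k(\gamma_d)\leq d$, by shrinking a simplex to the origin. Otherwise put
\[
m=\big\lfloor\log^3\big(k/(C_1d)\big)\big\rfloor\geq\max\{1,\,c\log^3(ek/d)\}.
\]
Split $\R^d$ into $r=\lceil d/m\rceil$ orthogonal coordinate subspaces, each of dimension at most $m$. In the $j$th subspace, take a polytope $Q_j$ from Proposition \ref{p:block}. Their free sum $K=\operatorname{conv}(Q_1\cup\dots\cup Q_r)$ has at most $C_1d\exp(m^{1/3})\leq k$ vertices.

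The gauge of $K$ is $\|(x_1,\dots,x_r)\|_K=\sum_j\|x_j\|_{Q_j}$. So $\nu_K$ is the product of the measures $\nu_{Q_j}$, and the product coupling gives $W_2^2(\nu_K,\gamma_d)\leq Cr$. In particular $M_2(\nu_K)\leq Cd$. By \eqref{gauge}, the polytope $\Omega=(d+1)K$ satisfies
\[
W_2^2(\gamma_d,\lambda_\Omega)\leq Cr\leq C\Big(1+\frac d{\log^3(ek/d)}\Big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:other}]
For (i), fix $\Omega\in S_k$ and an optimal coupling $(G,X)$ of $\gamma_d$ and $\lambda_\Omega$. For each orthogonal matrix $O$, the pair $(\Sigma^{1/2}OG,\Sigma^{1/2}OX)$ couples $\mathcal N(0,\Sigma)$ with the uniform measure on $\Sigma^{1/2}O\Omega\in S_k$. Its cost, averaged over $O$, equals $d^{-1}\E|G-X|^2\operatorname{tr}\Sigma$. Hence $\cE_k(\mathcal N(0,\Sigma))\leq d^{-1}\cE_k(\gamma_d)\operatorname{tr}\Sigma$.

For (ii), coupling along rays gives $W_2(\gamma_d,\lambda_{\sqrt dB})\leq C$. By scaling and the triangle inequality,
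\[
\Big|\sqrt{d\,\cE_k(\lambda_B)}-\sqrt{\cE_k(\gamma_d)}\Big|\leq C .
\]
The claim follows from Theorem \ref{t:main} once $d/\log^3(ek/d)$ exceeds a large absolute constant.
\end{proof}

\section{Discussion}\label{s:disc}

We determined the error of Wasserstein archetypal analysis for the standard Gaussian up to absolute constants, in every dimension and for every number of archetypes (Theorem \ref{t:main}). At a fixed relative accuracy, the number of archetypes grows only linearly with the dimension. Its growth with the accuracy is exponential in $\e^{-1/3}$, and in high dimensions no measure satisfying \eqref{hyp} with fixed $\beta$ allows a better exponent (Theorem \ref{t:lower}).

Several questions remain open.
\begin{itemize}
\item Does $\cE_k(\gamma_d)\log^3(k/d)/d$ converge when $k/d\to\infty$ and $\log k=o(d^{1/3})$? If so, do Gaussian polytopes attain the limit?
\item For which log-concave measures do linearly or polynomially many archetypes achieve every fixed relative accuracy?
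\item What is the order of $\cE_k(\lambda_B)$ when $\log k\gg d^{1/3}$? The constant term in Theorem \ref{t:main} has no analogue for the ball.
\item Is there an explicit family of polytopes with the properties in Proposition \ref{p:block}?
\end{itemize}

\end{document}
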